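# Sharp Prediction Error Rates for Regularized Ensemble Forecasting with Known and Estimated Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Ensemble Forecasting (REF) weights $k$ experts by their distances from the center of the crowd and shrinks these weights toward a prior. Su, Guo, and Zhang (2026) show that its excess mean squared prediction error is $O(1/k)$ when the center is known and the tuning parameter $\lambda$ is small. Under their assumptions, we improve this rate to $(\log k/k)^2$ for the $L^2$ penalty and to $1/(k\log k)$ for the entropy penalty, and show that both rates are sharp. Our bounds extend to heterogeneous experts, data-driven tuning, and the estimated center used in practice. For equal prior weights, we determine the worst-case order of the error for every $\lambda>0$, for all six REF models and both centers. This gives necessary and sufficient conditions for the $1/k$ rate and reveals a phase transition of the Log-Entropy model at $\lambda=2$.

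## 1. Introduction

A decision maker who receives several forecasts of one quantity must decide how much to trust each. Weights can be estimated from past errors (Bates and Granger 1969, Winkler 1981), or they can be set from the current forecasts alone, as in the trimmed mean (Jose and Winkler 2008). Either way, the simple mean is the benchmark, and it is useful to know when a more elaborate rule is as accurate.

Su et al. (2026) introduce REF, which uses both kinds of information. Their Theorem 1 bounds its mean squared prediction error (MSPE) by $O(1/k)$ plus the variance of the outcome. To our knowledge, this is the only available guarantee for the method. It covers four of their six models, requires identically distributed forecasts, and has no matching lower bound. It also measures distances from the unknown population mean, whereas the implemented method measures them from the sample mean.

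Some limiting forms of the REF weights have been studied elsewhere. Without a penalty, they are the inverse-square weights of Shepard (1968). At one critical value of $\lambda$, they are the Hilbert kernel weights of Devroye et al. (1998). Logarithmic factors are known to arise for both schemes in interpolation and regression (Farwig 1986, Mitra and Sire 2021). Under a strong penalty, REF resembles a W-estimator of location (Mosteller and Tukey 1977). Lee and Valiant (2022) and Catão et al. (2025) prove concentration bounds for related reweighted means, and our upper bound in that regime uses a similar truncation idea. These results do not describe how the error of REF depends on $\lambda$.

We make three contributions. First, we sharpen the theorem of Su et al. (2026) under weaker assumptions. Second, we prove a guarantee for the implemented method, which attains the leading constant of the simple mean when $\lambda$ is suitably small. Third, for equal prior weights, we prove matching upper and lower bounds over the entire range of $\lambda$.

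## 2. The Prediction Error of REF

This section recalls the method, states the results, and illustrates them with the Log-Entropy model.

### 2.1. The Regularized Framework

Experts report forecasts $\mu_1,\dots,\mu_k$ of an outcome $y$ with mean $\theta$ and variance $\sigma_y^2$. The center $\hat\theta$ is either *known*, $\hat\theta=\theta$, or *estimated*, $\hat\theta=\bar\mu=k^{-1}\sum_i\mu_i$. Given $\lambda>0$ and prior weights $s_i>0$ that sum to one, REF predicts $\hat y=\sum_iw_i^*\mu_i$, where

$$
w^*\in\arg\min_{w_i\ge0,\ \sum_i w_i=1}\big[f\{V(w)\}+\lambda\Phi(w)\big],\qquad V(w)=\sum_{i=1}^kw_i^2(\mu_i-\hat\theta)^2. \tag{1}
$$

Ties are broken by a measurable rule that depends only on the objective function.

The six models pair a transformation with a penalty. The transformation is $f(x)=x$ (Identity), $\log x$ (Log), or $\log(\sigma^2+x)$ with fixed $\sigma^2>0$ (Shifted Log). The penalty is $\Phi(w)=\sum_i(w_i-s_i)^2$ ($L^2$) or $\sum_is_i\log(1/w_i)$ (Entropy). We study the excess MSPE

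$$R=\mathbb E(\hat y-y)^2-\sigma_y^2.$$

### 2.2. Theoretical Properties

Our assumptions are listed in Appendix A.2. They ask for independent unbiased forecasts with bounded variances, and for upper and lower bounds on the probability mass near $\theta$. As a benchmark, the simple mean then has excess MSPE $\operatorname{Var}(\bar\mu)=O(1/k)$.

Let $\psi(t)=t\log(e+1/t)$ and $t_+=\max(t,0)$. Table 1 defines a normalized penalty strength $\ell$ and a rate $\rho_k(\lambda)$.

**Table 1. Rates for the six models.**

| Row | Model | $\ell$ | Range | $\rho_k(\lambda)$ |
|---|---|---|---|---|
| 1 | Identity-$L^2$, Shifted Log-$L^2$ | $\lambda$ | $\ell\le1$ | $\psi(1/k+\sqrt\lambda)$ |
| 2 | Log-$L^2$ | $\lambda/k$ | $\ell\le1$ | $\psi((1+\lambda)/k)$ |
| 3 | Identity-Entropy, Shifted Log-Entropy | $k\lambda$ | $\ell\le1$ | $\psi(1/k)+\sqrt{k\lambda}$ |
| 4 | Log-Entropy | $\lambda-2$ | $\lambda\le2-(\log k)^2/k$ | $\psi(1/k)+\sqrt{\lambda/\{k(2-\lambda)\}}$ |
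| 5 | Log-Entropy | $\lambda-2$ | $2-(\log k)^2/k<\lambda\le3$ | $1/\log\{e+(\ell_++1/k)^{-1}\}$ |
| 6 | All six | as above | $\ell>1$ | $k^{-1/2}+\ell^{-1/2}$ |

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $k\ge9$. Let $\Lambda$ be a value of the tuning parameter in the range of one of Rows 1–4. Let $\lambda\in(0,\Lambda]$ and $s$ be arbitrary, possibly depending on the forecasts. In Row 2, suppose also that $\lambda\sum_is_i^2\le\kappa$ for a constant $\kappa$.*

*(a) With the known center, $R\le C\rho_k^2(\Lambda)$.*

*(b) With the estimated center,*

$$\Big|\sqrt R-\sqrt{\operatorname{Var}(\bar\mu)}\Big|\le C\{\rho_k(\Lambda)+\sqrt{\eta_k}\}.$$

*Here $\eta_k\le C/k$, and $\eta_k=o(1/k)$ if the forecasts are i.i.d. from a fixed law. The constant $C$ depends only on $\sigma^2$, $\kappa$, and the constants in the assumptions.*

The proof is in Appendix A.3. The condition in Row 2 is automatic if $\lambda$ is bounded or $\max_is_i=O(1/k)$.

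The next theorem shows that these bounds are sharp and covers the remaining values of $\lambda$. Let $\mathcal P$ be the set of atomless laws with mean $\theta$, variance at most one, and a density between $1/8$ and $1$ on $[\theta-1/2,\theta+1/2]$.

**Theorem 2.** *Let $s_i=1/k$, let $y$ satisfy Assumption 1, and let the forecasts be i.i.d. from $P\in\mathcal P$. For each model, all $k\ge k_0$, and every deterministic $\lambda>0$,*

$$
\sup_{P\in\mathcal P}R\ \asymp\ \begin{cases}\rho_k^2(\lambda)&\text{with the known center},\\ 1/k+\rho_k^2(\lambda)&\text{with the estimated center}.\end{cases}
$$

*The implied constants and $k_0$ depend only on $\sigma^2$. When $\ell$ is below a positive constant, the known-center order is attained by one fixed law $P_*$, under which $|\mu_i-\theta|$ is uniform on $[0,1]$.*

The proof is in Appendix A.4. The tuning orders assumed by Su et al. (2026) appear in Table 2 below. Substituting them into the two theorems gives the following.

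**Corollary 1.** *Under the assumptions of Theorem 1 of Su et al. (2026),*

$$
\mathbb E(\hat y-y)^2=\sigma_y^2+\begin{cases}O\big((\log k)^2/k^2\big)&\text{for the }L^2\text{ penalty},\\ O\big(1/(k\log k)\big)&\text{for the entropy penalty},\end{cases}
$$

*and neither order can be improved under those assumptions. If the center is instead estimated and Assumption 2(b) also holds, then $R=(1+o(1))\operatorname{Var}(\mu_1)/k$.*

### 2.3. Illustrative Example: A Phase Transition in the Log-Entropy Model

For this model, the first-order condition of (1) can be written as

$$\frac{w_i^{*2}(\mu_i-\hat\theta)^2}{V(w^*)}=\frac\lambda2\,s_i+\Big(1-\frac\lambda2\Big)w_i^*.$$

When $\lambda<2$, the last term is positive, and this keeps $V(w^*)$ within a factor $2/(2-\lambda)$ of its unpenalized minimum. At $\lambda=2$, the term vanishes, and equal priors give $w_i^*\propto1/|\mu_i-\hat\theta|$. By Theorem 2, for fixed $\lambda$ and either center, the worst-case excess MSPE has order

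$$1/k\ \text{ if }\lambda<2,\qquad 1/(\log k)^2\ \text{ if }\lambda=2,\qquad 1\ \text{ if }\lambda>2.$$

Thus any fixed $\lambda>2$ can make REF inconsistent, even though every expert is unbiased.

## 3. Implications for Implementation

### 3.1. Selection of $\lambda$

Solving $\rho_k^2(\lambda)=O(1/k)$ in Theorem 2 identifies all tuning sequences that preserve the rate of the simple mean.

**Corollary 2.** *In the setting of Theorem 2, with either center, $\sup_{\mathcal P}R=O(1/k)$ if and only if there is a constant $C$ such that, for each large $k$, $\lambda=\lambda_k$ satisfies the condition in the last column of Table 2.*

**Table 2. Conditions for the $1/k$ rate.**

| Model | Su et al. (2026), known center | Necessary and sufficient |
|---|---|---|
| Identity-$L^2$ | $\lambda=O(1/k^2)$ | $\lambda\le C/\{k(\log k)^2\}$ or $\lambda\ge k/C$ |
| Log-$L^2$ | $\lambda=O(1)$ | $\lambda\le C\sqrt k/\log k$ or $\lambda\ge k^2/C$ |
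| Identity-Entropy | $\lambda=O(1/(k^2\log k))$ | $\lambda\le C/k^2$ or $\lambda\ge1/C$ |
| Log-Entropy | $\lambda=O(1/\log k)$ | $\lambda\le2-1/C$ or $\lambda\ge k/C$ |
| Shifted Log models | not covered | as for the corresponding Identity model |

Theorem 1 allows $\lambda$ to depend on the data, so it covers validation over any grid capped at $\Lambda$. Its proof bounds $\mathbb E(\hat y-\hat\theta)^2$. By the triangle inequality, it therefore also covers an average of the six models, with $\rho_k$ replaced by the largest of their rates.

### 3.2. Estimation of the Center

With the estimated center, we require probability mass on both sides of $\theta$. Some condition beyond those for the known center is unavoidable.

**Proposition 1.** *There is a law satisfying Assumption 1 of Su et al. (2026) under which the Identity-$L^2$ model with equal priors, $\lambda\le1/k^2$, and the estimated center has $R\ge c(\log k)^2/k$ for some $c>0$ and all large $k$.*

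The proof is in Appendix A.5.

## 4. Conclusions

We have sharpened the known guarantee for REF, extended it to the implemented method, and determined the worst-case order of the error for every tuning parameter under equal priors. Sufficiently weak and sufficiently strong regularization both preserve the $1/k$ rate. Between them lies an explicit window in which asymmetric forecasts bias the ensemble.

These are worst-case orders with unoptimized constants, and particular laws may behave better. Natural next steps are to treat dependent forecasts and to extend Rows 5 and 6 to unequal priors.

## A. Appendix

Positive constants $c,C$ may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Write

$$z_i=\mu_i-\theta,\quad x_i=\mu_i-\hat\theta,\quad w=w^*,\quad V=V(w^*),\quad D=\hat y-\hat\theta=\sum_iw_ix_i.$$

Under Assumption 1 below, all $x_i$ are nonzero almost surely. Let $X_{(1)}\le\dots\le X_{(k)}$ be the ordered $|x_i|$, and let $N(t)=\#\{i:|x_i|\le t\}$. For $v\ge0$, define

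$$M=\frac1k\sum_i|x_i|,\qquad U=\max_{j\le k/2}\frac{kX_{(j)}}j,\qquad V_0=\min_wV(w)=\Big(\sum_ix_i^{-2}\Big)^{-1},$$

$$S(v)=\sum_i\frac1{\max(v,|x_i|)}=\int_v^\infty\frac{N(t)}{t^2}\,dt,\qquad A(v)=\frac{\sum_i|x_i|/(v^2+x_i^2)}{\sum_i1/(v^2+x_i^2)}.$$

We have $V_0\le X_{(1)}^2$, and the power mean inequality gives $kV_0\le M^2$. For $v<v'$, the ratio $(v^2+t^2)/(v'^2+t^2)$ increases in $t>0$. Chebyshev's sum inequality therefore shows that $A$ is nondecreasing, so $A(v)\le A(\infty)=M$.

### A.1. Closed-Form Optimal Weights

Let $\tau=\lambda/f'(V)$, which equals $\lambda$, $\lambda V$, or $\lambda(\sigma^2+V)$. Since $s$ minimizes $\Phi$, we always have $V\le V(s)$.

**Lemma 1.** *(a) For the $L^2$ penalty, put $g=h=\sqrt\tau$. Then $|D|\le A(h)+h/2$.*

*(b) For the entropy penalty, put $g=\sqrt{k\tau/2}$ and $\gamma=V-\tau/2$. Then $\gamma\le V_0$, $|D|\le A(0)+g$, and*

$$w_i^2x_i^2=\tau s_i/2+\gamma w_i. \tag{2}$$

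*Proof.* Dividing the first-order conditions of (1) by $f'(V)$ shows that $w$ minimizes the strictly convex function $V(\cdot)+\tau\Phi(\cdot)$ on the simplex.

(a) As in Example 1 of Su et al. (2026), the minimizer is $w_i=(\nu+\tau s_i)/(\tau+x_i^2)$. The sum constraint gives $0<\nu\le1/\sum_j(\tau+x_j^2)^{-1}$, so these weights are feasible. Now use $\tau|x_i|/(\tau+x_i^2)\le h/2$.

(b) The minimizer is interior, so (2) holds for some multiplier $\gamma$. Summing over $i$ identifies it as $V-\tau/2$. By (2), $w_i\ge\gamma/x_i^2$, and summing gives $\gamma\le V_0$. Solving the quadratic (2) gives

$$w_i|x_i|\le\sqrt{\tau s_i/2}+\gamma_+/|x_i|.$$

Sum over $i$, using $\sum_i\sqrt{s_i}\le\sqrt k$ and $V_0S(0)=A(0)$. ∎

For the rest of this subsection, let $s_i=1/k$. For the entropy penalty, (2) gives

$$w_i|x_i|=\chi(|x_i|),\qquad\chi(t)=\frac\gamma{2t}+\sqrt{\frac{\gamma^2}{4t^2}+\frac{g^2}{k^2}}.$$

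For this penalty, define $h=(g^2-kV)_+/(2g)\le g/2$. If $\gamma\ge0$, then $h=0$ and $\chi\ge g/k$. If $\gamma<0$, then $h>0$ and

$$w_i=\frac{g/k}{h+\sqrt{h^2+x_i^2}}. \tag{3}$$

In both cases $w_i\ge g/\{k(2h+|x_i|)\}$. Summing over the $\lfloor k/2\rfloor$ nearest experts gives, for every $v\ge U$,

$$1\ge\sum_{j\le k/2}\frac g{2kh+vj}\ge\frac gv\log\frac1{4h/v+2/k}. \tag{4}$$

For both penalties, $w_i$ decreases in $|x_i|$, so

$$|D|\le\sum_iw_i|x_i|\le M. \tag{5}$$

Whenever $h>0$, the weights have the kernel form

$$w_i=\frac{K(x_i/h)}{kZ},\qquad Z=\frac1k\sum_iK(x_i/h)\le1. \tag{6}$$

Here $K(t)=1/(1+t^2)$ for $L^2$, and $K(t)=2/(1+\sqrt{1+t^2})$ for entropy. Both kernels strictly decrease in $|t|$ and satisfy $K(1)\ge1/2$, $K(2)\ge1/5$, and $0\le1-K(t)\le\min(1,|t|)$. For both, $t\mapsto tK(t)$ is 1-Lipschitz.

Finally, the definitions give

$$
\begin{aligned}
&g^2\asymp\ell\ \ \text{(Identity)},&&g^2\asymp\ell(1+V)\ \ \text{(Shifted Log)},\\
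&g^2=\ell kV\ \ \text{(Log-}L^2),&&g^2=(\ell+2)kV/2,\ \ h=g\ell_+/(2\lambda)\ \ \text{(Log-Entropy)}.
\end{aligned}\tag{7}
$$

### A.2. Technical Assumptions

**Assumption 1.** The forecasts are independent and atomless, with mean $\theta$ and variances at most $\sigma_0^2$. The outcome $y$ has mean $\theta$ and variance $\sigma_y^2$, and is independent of $(\mu_1,\dots,\mu_k,s,\lambda)$.

**Assumption 2.** There are constants $a,b,\delta>0$ such that the following holds for every $i$.

(a) With the known center, $at\le\mathbb P(|z_i|\le t)\le bt$ for $0<t\le\delta$.

(b) With the estimated center, $z_i$ has a density between $a$ and $b$ on $[-3\delta,3\delta]$.

Assumption 1 gives $R=\mathbb E(\hat y-\theta)^2$. Su et al. (2026) assume i.i.d. forecasts for which $|z_i|$ has a density that is positive and continuous at zero, together with further smoothness and quantile conditions on $|z_i|$. Their conditions imply Assumption 2(a), and they hold when $|z_i|$ is uniform.

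### A.3. Proof of Theorem 1

We need two lemmas. Let $G=\{|\hat\theta-\theta|\le\delta\}$ and $\eta_k=\mathbb E[(1+M^2)1_{G^c}]$. With the known center, $\eta_k=0$.

**Lemma 2.** *Under Assumptions 1 and 2, for $k\ge9$:*

*(a) $\mathbb P(X_{(j)}\le t,\,G)\le(Ckt/j)^j$ for $j\le k/2$ and $t>0$, and $\|N(t)1_G\|_4\le Ckt$ for $t\ge1/k$;*

*(b) $\|U1_G\|_8\le C$;*

*(c) $\mathbb EM^2\le C$ and $\eta_k\le C/k$, with $\eta_k=o(1/k)$ for i.i.d. forecasts from a fixed law.*

*Proof.* (a) Fix a set $I$ of $j\le k/2$ indices. We claim that

$$\mathbb P\big(\max_{i\in I}|x_i|\le t,\ G\big)\le(Ct)^j.$$

We may assume $t\le\delta$. With the known center, the claim follows from independence. With the estimated center, condition on the forecasts outside $I$. The map $z_I\mapsto x_I$ is then affine with determinant $1-j/k\ge1/2$. The event thus confines $z_I$ to a subset of $[-2\delta,2\delta]^j$ of volume at most $2(2t)^j$, on which its density is at most $b^j$. This proves the claim.

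Summing over $I$ gives $\mathbb E[\binom{N(t)}j1_G]\le(Ckt/j)^j$. Both assertions follow, the second by taking $j\le4$.

(b) Let $m=\lfloor k/2\rfloor$. We first show that, for $t\le\delta$,

$$\mathbb P(X_{(j)}>t,\,G)\le\mathbb P\{\operatorname{Bin}(m,ct)<j\}. \tag{8}$$

With the known center, this follows from Assumption 2(a).

With the estimated center, we apply the standard Doeblin splitting of a law to pairs of experts. The vectors $(z_{2i-1}+z_{2i},\,z_{2i-1})$, $i\le m$, are independent and have density at least $a^2$ on $[-\delta,\delta]\times[-2\delta,2\delta]$. Each can therefore be generated by marking it with probability $8a^2\delta^2$ and drawing it uniformly from this rectangle if marked, and from a residual law otherwise.

Condition on the marks, all pair sums, and the unpaired forecast if there is one. This fixes $\bar z$, while the first members of the marked pairs remain independent and uniform on $[-2\delta,2\delta]$. On $G$, each lies within $t$ of $\bar z$ with probability $t/(2\delta)$. Averaging over the marks proves (8).

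Let $T=2\delta+8\sigma_0$. For $t\le T$, apply (8) at $t\delta/T$ and use the exponential Markov inequality to obtain $\mathbb P(X_{(j)}>t,G)\le e^{j-ckt}$. Hence $U'=\max_{j\le m}k\min(X_{(j)},T)/j$ satisfies

$$\mathbb P(U'>v,\,G)\le\sum_{j\ge1}e^{j(1-cv)},$$

so $\|U'1_G\|_8\le C$.

For $t\ge T$, the event $\{X_{(m)}>t\}\cap G$ forces at least $k/2$ of the $|z_i|$ to exceed $t/2$. Its probability is at most $2^k(4\sigma_0^2/t^2)^{k/2}=(4\sigma_0/t)^k$. Integrating gives $\mathbb E[X_{(m)}^81_{\{X_{(m)}>T\}\cap G}]\le C2^{-k}$. Since $U\le U'+kX_{(m)}1_{\{X_{(m)}>T\}}$, part (b) follows.

(c) Let $\zeta=k^{-1}\sum_i(|z_i|-\mathbb E|z_i|)$. Then

$$M\le2\sigma_0+2|\zeta|,\qquad\mathbb E\zeta^2\le\sigma_0^2/k. \tag{9}$$

Thus $\mathbb EM^2\le C$ and $\eta_k\le C\,\mathbb E[(\bar z^2+\zeta^2)1_{G^c}]\le C/k$. For a fixed i.i.d. law, $k\bar z^2$ and $k\zeta^2$ are uniformly integrable, by the central limit theorem and convergence of their means. Since $\mathbb P(G^c)\to0$, we get $k\eta_k\to0$. ∎

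**Lemma 3.** *Let $1/k\le u\le2$, and let the random variable $v\ge0$ satisfy $v\le Cu(1+U)$. Then $\|A(v)1_G\|_2\le C'\psi(u)$.*

*Proof.* Put $m=\lceil ku/8\rceil\le k/2$ and $H=\max(v,u,X_{(m)})\le Cu(1+U)$. The denominator of $A(H)$ is at least $m/(2H^2)$, and its numerator is at most $S(u)$. Therefore

$$A(v)\le A(H)\le C(u/k)(1+U)^2S(u).$$

Minkowski's inequality, Lemma 2(a), and $N\le k$ give

$$\|S(u)1_G\|_4\le Ck\int_u^\infty\frac{\min(t,1)}{t^2}\,dt\le Ck\log(e+1/u).$$

Hölder's inequality and Lemma 2(b) finish the proof. ∎

*Proof of Theorem 1.* By the triangle inequality, it suffices to show that $\mathbb ED^2\le C\{\rho_k^2(\Lambda)+\eta_k\}$.

*Case 1: the $L^2$ penalty.* Let $u=1/k+\sqrt\Lambda$ in Row 1 and $u=(1+\Lambda)/k$ in Row 2. We claim that

$$h\le Cu(1+U)\qquad\text{and}\qquad h\le C(1+M). \tag{10}$$

For the Identity model, $h\le\sqrt\Lambda\le1$.

For the Shifted Log model, compare $w$ in (1) with the minimizer of $V(\cdot)$. Since $0\le\Phi\le2$, we get $h^2\le\Lambda e^2(\sigma^2+V_0)$. Now use $\sqrt{V_0}\le\min(U,M)$.

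For the Log model, compare $w$ with equal weights on the $m=\lceil\Lambda/4\rceil\le k/2$ nearest experts. That vector has variance term at most $X_{(m)}^2/m$ and penalty at most $1/m+\sum_is_i^2$. Thus

$$h^2=\lambda V\le(\lambda/m)e^{\lambda/m+\kappa}X_{(m)}^2\le4e^{4+\kappa}X_{(m)}^2,$$

and $X_{(m)}\le\min(uU,2M)$. This proves (10).

Now apply Lemma 1(a), using Lemmas 2(b) and 3 on $G$ and $A(h)\le M$ on $G^c$.

*Case 2: the entropy penalty.* Lemma 3 gives $\mathbb EA(0)^2\le C\psi^2(1/k)+\eta_k$. By Lemma 1(b), it remains to bound $\mathbb Eg^2$.

For the Identity model, $g^2\le k\Lambda/2$. For the other two models, substitute $V\le V_0+\tau/2$ into $\tau=\lambda(\sigma^2+V)$, with $\sigma=0$ for the Log model. This gives

$$g^2\le\frac{k\Lambda}{2-\Lambda}(\sigma^2+V_0).$$

Moreover, $\mathbb E[kV_0]\le\mathbb E[U^21_G]/k+\eta_k\le C/k$. Hence $\mathbb Eg^2\le Ck\Lambda$ in Row 3, and $\mathbb Eg^2\le C\Lambda/\{k(2-\Lambda)\}$ in Row 4. ∎

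### A.4. Proof of Theorem 2

Throughout, $s_i=1/k$, $\theta=0$, and $k$ is sufficiently large. Every $P\in\mathcal P$ satisfies both parts of Assumption 2 with $a=1/8$, $b=2$, and $\delta=1/6$. All lemmas below hold for both centers. We begin with the remaining upper bounds.

**Lemma 4.** *In Rows 5 and 6, $\mathbb ED^2\le C\{\rho_k^2(\lambda)+\eta_k\}$.*

*Proof. Row 5.* Let $u=\ell_++1/k$. If $u>1/6$, then $\rho_k\ge c$ and (5) suffices. Otherwise, apply (4) with $v=\max(U,g)$. By (7), $4h/v\le\ell_+$, so $v\ge g\log(1/(2u))>g$. Hence $v=U$ and $g\le CU\rho_k$. On $G$, use Lemmas 1(b), 2(b), and 3, noting that $\psi(1/k)\le C\rho_k$. On $G^c$, use (5).

*Row 6.* Let $F=\{M\le L,\ X_{(\lceil k/4\rceil)}\ge1/L\}$ for a large constant $L$. By Lemma 2 and (9), $\mathbb P(F^c)\le C/k$. Then (5) and (9) give $\mathbb E[D^21_{F^c}]\le C/k$.

We now work on $F$. By (7), $g^2\ge c\ell\min(1,kV)$. If $g\le3L$, then (5) and the Cauchy–Schwarz inequality give $D^2\le\min(L^2,kV)\le C/\ell$.

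Suppose instead that $g>3L$. For the entropy penalty, $\gamma\ge0$ would give $\sum_iw_i|x_i|\ge g>M$, contradicting (5). Hence (3) holds, so $w_i|x_i|\le g/k$, $kV\le gM$, and $h\ge(g-M)/2$. For both penalties, therefore, $h\ge g/3>M$.

At least $k/2$ experts have $|x_i|\le2M$, and hence $K(x_i/h)\ge1/5$. At least $k/4$ of them also have $|x_i|\ge1/L$. By (6), $Z\ge1/10$ and $kV\ge1/(100L^2)$. It follows that $h\ge h_0:=c\sqrt\ell$.

The function $\omega(t)=\min(|t|,t^2/h_0)$ is 2-Lipschitz and dominates $|t|\{1-K(t/h)\}$. Consequently,

$$|D|\le10\Big\{|\bar x|+\frac1k\sum_i\omega(x_i)\Big\}\le30|\bar z|+\frac{10}k\sum_i\omega(z_i).$$

Since $\mathbb E\omega(z_i)\le1/h_0$ and $\operatorname{Var}\omega(z_i)\le1$, the right side has second moment at most $C(1/k+1/\ell)$. ∎

The lower bounds use the following event. From now on, for a number $v\ge0$, write $v^\vee=\max(v,1/k)$.

**Lemma 5.** *There is a constant $L$ such that, for every $P\in\mathcal P$, the event*

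$$E=\Big\{N(t)\le Lkt\text{ for all }t>0,\quad U\le L,\quad\sum_ix_i^2\le Lk\Big\}$$

*has probability at least $0.9$. On $E$:*

*(a) $\sum_i(v^2+x_i^2)^{-1}\le Ck/v^\vee$ and $S(v)\le Ck\log(e+1/v^\vee)$ for all $v\ge0$;*

*(b) $c\min(h,1)\le kV\le L$, and $h\ge\min(1,c\ell)$ for the Log-$L^2$ model;*

*(c) for each $\epsilon>0$, if $\ell\ge\epsilon$ and $k\ge k_0(\epsilon)$, then $c_\epsilon\le h\le C\sqrt{1+\ell}$.*

*Proof.* By Lemma 2(a), $X_{(j)}>3j/(Lk)$ for all $j\le k/2$, except with probability at most $\mathbb P(G^c)+\sum_j(3C/L)^j$. Monotonicity then gives $X_{(j)}\ge j/(Lk)$ for all $j\le k$, which is the first condition. The other two conditions follow from Lemma 2(b) and Markov's inequality.

(a) Substitute $X_{(j)}\ge j/(Lk)$ in each sum.

(b) We have $kV\le kV(s)\le L$. For the lower bound, assume $h>0$. By (6), $w_i\le1/m$, where $m=\max\{1,N(h)/2\}$. Since $U\le L$, we have $m\ge ck\min(h,1)$. The experts with ranks $j>m/2$ carry total weight at least $1/2$. By Cauchy–Schwarz,

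$$1/4\le V\sum_{j>m/2}X_{(j)}^{-2}\le CVk^2/m,$$

which gives the lower bound. For Log-$L^2$, it follows that $h^2=\ell kV\ge c\ell\min(h,1)$, so $h\ge\min(1,c\ell)$.

(c) The upper bound follows from $h\le g$, (7), and (b). For the $L^2$ penalty, the lower bound follows from (7) and (b). For Identity-Entropy and Shifted Log-Entropy, $g\ge c\sqrt\epsilon$, and (4) gives $4h/L+2/k\ge e^{-L/g}$. For Log-Entropy, (3) gives $1\le gS(h)/k$, so

$$\epsilon/(2+\epsilon)\le\ell/\lambda=2h/g\le2hS(h)/k\le C\psi(h).\qquad∎$$

Let $\alpha=1/\sqrt2$. Define $P_*$ to have density $3/4$ on $(-1,-\alpha)\cup(0,\alpha)$ and density $1/4$ on $(-\alpha,0)\cup(\alpha,1)$. Then $P_*\in\mathcal P$, and $|z_i|$ is uniform on $[0,1]$. Define the signed count

$$B(t)=\sum_i\operatorname{sgn}(x_i)1\{|x_i|\le t\}.$$

**Lemma 6.** *Under $P_*$, there is an event $E'\subset E$ of probability at least $0.8$ on which $B(\infty)\ge k/6$ and, for all $v\in[0,1]$ and all measurable $\phi$ with values in $[1/2,1]$,*

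$$\int_v^\infty\frac{B(t)\phi(t)}{t^2}\,dt\ge\frac k{72}\log\frac1{v^\vee}. \tag{11}$$

*Proof.* Let $t_0=(\log k)^2/k$ and $t_1=k^{-1/3}$. Divide $[-1,1]$ into equal cells with length of order $(\log k)^{3/2}/k$. By Chernoff's inequality and a union bound, with probability tending to one, all cell counts are within a factor $1+o(1)$ of their means. On this event, every interval $I$ of length at least $t_0$ has empirical mass $P_*(I)+o(1)\min(|I|,1)$, uniformly in $I$. Also, $|\hat\theta|\le k^{-2/5}$ with probability tending to one.

Put $\beta_d(t)=P_*((d,d+t])-P_*([d-t,d))$. Direct calculation gives $\beta_0(t)\ge\min(t,1)/5$ and $|\beta_d(t)-\beta_0(t)|\le2|d|$. The density is nondecreasing on $(-\alpha,\alpha)$, so $\beta_{\hat\theta}(t)\ge0$ for $t\le t_1$. Hence, with probability tending to one,

$$B(t)\ge-kt/100\ \text{ on }[t_0,t_1],\qquad B(t)\ge k\min(t,1)/6\ \text{ on }[t_1,\infty).$$

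Let $E'$ be the intersection of this event with $E$. If $v\ge t_1$, the integral in (11) is at least $(k/12)\log(1/v)$. If $v<t_1$, use also that $|B(t)|\le Lkt$ and that $B(t)=0$ for $t<1/(Lk)$. The integral is then at least

$$\frac k{36}\log k-\frac k{100}\log k-Lk\log(Lkt_0)\ge\frac k{72}\log k.\qquad∎$$

**Lemma 7.** *There is a constant $\epsilon\in(0,1)$ such that, if $\ell\le\epsilon$, then $D\ge c\rho_k(\lambda)$ on $E'$.*

*Proof. Case 1: the $L^2$ penalty.* Take $u$ as in (10), with $\Lambda=\lambda$ and $\kappa=1$. By (7), (10), and Lemma 5(b), $h^\vee\asymp u$. This is small when $\epsilon$ is small and $k$ is large. We have

$$\sum_i\frac{x_i}{h^2+x_i^2}=\int_0^\infty B(t)\frac{t^2-h^2}{(t^2+h^2)^2}\,dt.$$

On $[0,3h]$, the integrand is at least $-Lkt/h^2$. For $t\ge3h$, the fraction lies in $[1/(2t^2),1/t^2]$. By (11), the sum is at least

$$(k/72)\log\{1/(3h^\vee)\}-5Lk\ge ck\log(1/h^\vee).$$

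Dividing by $\sum_i(h^2+x_i^2)^{-1}\le Ck/h^\vee$ gives $D\ge c\psi(u)$.

*Case 2: the entropy penalty with $\gamma\ge0$.* Here $\chi(\infty)=g/k$ and $\gamma/(2t^2)\le-\chi'(t)\le\gamma/t^2$. By Lemma 6,

$$D=\frac gkB(\infty)-\int_0^\infty B(t)\chi'(t)\,dt\ge\frac g6+\frac{\gamma k\log k}{72}.$$

Also, $1=\sum_iw_i\le gS(0)/k+\gamma/V_0\le C(g\log k+\gamma k^2)$. Therefore

$$g\ge c/\log k\qquad\text{or}\qquad\gamma\ge c/k^2. \tag{12}$$

Either way, $D\ge c\{g+\psi(1/k)\}$. This suffices in Row 3, where $g\asymp\sqrt\ell$.

For Log-Entropy, the present case is $\lambda\le2$. If $\lambda<2$, then $g^2=k\lambda\gamma/(2-\lambda)$, and (12) gives

$$g\ge c\min\Big\{\frac1{\log k},\ \sqrt{\frac\lambda{k(2-\lambda)}}\Big\}.$$

The minimum has the order of its second entry in Row 4 and equals its first entry in Row 5. If $\lambda=2$, then $\gamma=0$, and (12) gives $g\ge c/\log k$.

*Case 3: the entropy penalty with $\gamma<0$.* By (7) and Lemma 5(b), $h\le C\sqrt\epsilon$. By (3),

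$$1-h/\max(h,t)\le k\chi(t)/g\le1.$$

For small $\epsilon$, it follows that

$$D\ge(g/k)\{B(\infty)-hS(h)\}\ge g\{1/6-C\psi(h)\}\ge g/12.$$

Moreover,

$$1\le gS(h)/k\le Cg\log(e+1/h^\vee). \tag{13}$$

In particular, $g\ge c/\log k\ge c\psi(1/k)$, which settles Row 3.

For Log-Entropy, put $u=\ell+1/k$. Since $g\le C$ and $h=g\ell/(2\lambda)$, we have $h^\vee\ge cgu$. Then (13) gives $1\le Cg\log(e+1/u)+C\psi(g)$. One of the two terms is at least $1/2$, and in either case $g\ge c/\log(e+1/u)=c\rho_k$. ∎

**Lemma 8.** *With $\epsilon$ from Lemma 7, if $\epsilon\le\ell\le c_1k$ for a small constant $c_1>0$, then $\sup_{\mathcal P}\mathbb ED^2\ge c/(1+\ell)$.*

*Proof.* Let $n=4+C\sqrt{1+\ell}$, with $C$ from Lemma 5(c). Then $h\in[c_\epsilon,n]$ on $E$. Let $\xi$ be uniform on $[1,2]$. Let $P_n$ draw $\xi$ with probability $1/(8n)$, draw $-n\xi$ with probability $1/(8n^2)$, and otherwise draw from $P_*$. It has mean zero and variance at most $1/3+7/24+7/24<1$, and it belongs to $\mathcal P$.

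Put $\Gamma(v)=\int zK(z/v)\,dP_n(z)$ for $v>0$. Since $P_*$ has mean zero,

$$\Gamma(v)\ge\frac38\int_0^1t\operatorname{sgn}(\alpha-t)\{K(t/v)-K(\alpha/v)\}\,dt+\frac1{8n}\mathbb E\big[\xi\{K(\xi/v)-K(n\xi/v)\}\big].$$

Both terms are positive. The first is continuous in $v$, so it is bounded below on $[c_\epsilon,4]$. On $[4,n]$, the second is at least $\{K(1/2)-K(1)\}/(8n)$. Thus $\Gamma(h)\ge c/n$ on $E$.

Let $W=\int|Q_k-Q|$, where $Q_k$ and $Q$ are the empirical and true distribution functions. Then

$$\mathbb EW\le k^{-1/2}\int\sqrt{Q(1-Q)}\le3/\sqrt k.$$

The empirical and true means of every 1-Lipschitz function differ by at most $W$. In particular, $|\hat\theta|\le W$, and (6) gives $ZD\ge\Gamma(h)-2W$.

With probability at least $0.8$, both $E$ and $W\le30/\sqrt k$ hold. If $c_1$ is small, then $D\ge c/(2n)$ on that event. ∎

*Proof of Theorem 2.* The upper bounds follow from Theorem 1, with $\kappa=1$, and from Lemma 4. For the lower bounds, note that $\rho_k^2\le C\{1/k+1/(1+\ell)\}$ when $\ell\ge\epsilon$. Lemmas 7 and 8 therefore give

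$$\sup_{\mathcal P}\mathbb ED^2\ge c\rho_k^2\quad\text{if }\ell\le c_1k,\qquad\text{while}\qquad\rho_k^2\le C/k\quad\text{if }\ell>c_1k. \tag{14}$$

With the known center, $R=\mathbb ED^2$, so only $\ell>c_1k$ remains. Take the standard normal law, which belongs to $\mathcal P$. The signs of the $x_i$ are independent fair signs given their absolute values, and the absolute values determine $w$. Hence $R=\mathbb EV\ge c/k$ by Lemma 5(b) and (c).

With the estimated center, $D$ is a function of the residuals $z_i-\bar z$. Under the standard normal law, these are independent of $\bar z$, so $R=1/k+\mathbb ED^2\ge1/k$. For every $P\in\mathcal P$, we also have $\mathbb ED^2\le2R+2/k$. Therefore

$$\sup_{\mathcal P}R\ge\max\Big\{\frac1k,\ \frac14\sup_{\mathcal P}\mathbb ED^2\Big\},$$

and (14) gives the required bound. The assertion about $P_*$ is Lemma 7. ∎

### A.5. Proof of Proposition 1

*Proof.* Let $z_i$ be uniform on $(-1,-\alpha)\cup(0,\alpha)$, with $\alpha=1/\sqrt2$. It has mean zero, and $|z_i|$ is uniform on $[0,1]$. By the central limit theorem, the event $\{-2\le\sqrt k\,\bar z\le-1\}$ has probability bounded away from zero.

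Put $v_i=z_i+k^{-1/2}$. On that event, for large $k$, we have $h\le v_i\le x_i\le2v_i$ if $z_i>0$, and $x_i\le-1/2$ otherwise. Hence

$$\sum_i\frac{x_i}{h^2+x_i^2}\ge\frac14\sum_{z_i>0}v_i^{-1}-2k,\qquad\sum_i\frac1{h^2+x_i^2}\le\sum_{z_i>0}v_i^{-2}+4k.$$

The two sums on the right have means asymptotic to $(k/2)\log k$ and $k^{3/2}$, and variances $O(k^{3/2})$ and $O(k^{5/2})$. By Chebyshev's inequality, each is $1+o_P(1)$ times its mean. Thus $\hat y-\theta=D+\bar z\ge c(\log k)/\sqrt k$ with probability bounded away from zero, which gives $R\ge c(\log k)^2/k$. ∎
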